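# Pseudo-Polynomial Metareasoning for Concurrent Planning and Execution: Optimal with Known Induced Deadlines, (1/2 − ε)-Optimal Without

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent under time pressure can extend its search by acting before its plan is complete, but each action rules out the plans that disagree with it. The CoPE model of Elboher et al. (2023) formalizes this decision. Even with known induced deadlines, pseudo-polynomial time algorithms were available only for special cases: plan prefixes of bounded length, or equal slack for all processes. We remove both restrictions, keeping the model's assumptions of discrete time, known action durations, and independent random variables. With known induced deadlines, $n$ processes and horizon $T$, we find an optimal policy in $O(n^2T^2)$ arithmetic operations, and we also give a fully polynomial approximation scheme. With unknown induced deadlines, exact solution is strongly NP-hard. Nevertheless, for every fixed $\varepsilon>0$ we compute, in pseudo-polynomial time, a fixed schedule whose success probability is at least $1/2-\varepsilon$ times that of the optimal adaptive policy. For fixed schedules, the constant $1/2$ is best possible.

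## 1 Introduction

An agent with a deadline must decide when to move as well as what to think about. Suppose a courier can deliver a parcel on foot, or drive to a junction and continue by bridge or by tunnel. None of the three routes is fully planned. Starting to drive gives up the walking route, but lets the courier work on the other two along the way. The best behavior may be to think briefly at the depot, drive, and then stop again at the junction. With longer partial plans, the number of ways to distribute such pauses grows exponentially.

Elboher et al. (2023) modeled these decisions as a metareasoning problem (Russell and Wefald 1991) called Concurrent Planning and Execution (CoPE). They proved that, when the induced deadlines are known, fixing the start times of all actions leaves a problem that dynamic programming (DP) can solve. Enumerating the start times takes pseudo-polynomial time if the prefixes have bounded length or all slacks are equal. Coles et al. (2024) build on the same reduction and note that it is exponential in the prefix length. For unknown induced deadlines, we are aware of no earlier approximation guarantee for CoPE.

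Our main contribution is to dispense with the enumeration. We describe the agent by how far it has moved along a plan and how long it has stood still. With known induced deadlines, this pair determines which processes remain useful, and a process that has become useless stays so. A single DP can therefore choose the actions, their timing, and the allocation of computation together. It is optimal for arbitrary prefixes and slacks (Theorem 4), and rounding turns it into a fully polynomial approximation scheme (Theorem 5).

We then consider unknown induced deadlines, where no exact pseudo-polynomial algorithm exists unless P = NP (Theorem 6). If the optimal adaptive policy fails with probability $F^*$, we show that some fixed schedule fails with probability at most $\sqrt{F^*}$, and that this exponent is tight (Theorems 7 and 8). For fixed $\varepsilon$, we compute a schedule with failure probability at most $(F^*)^{1/2-\varepsilon}$ in pseudo-polynomial time (Theorem 10).

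All results assume discrete time, known action durations, and independence. They are theoretical, and we report no experiments. The proofs are collected in the appendix.

## 2 Background

Situated temporal planning (Cashmore et al. 2018) accounts for the time consumed by search, but requires a complete plan before acting. Shperberg et al. (2019) abstracted it as S(AE)², in which $n$ search processes with random running times and deadlines share one processor. The goal is to maximize the probability that some process finishes on time. CoPE adds execution during search. Planners that dispatch actions while searching were subsequently developed by Coles et al. (2024; 2025).

### 2.1 DP for Known Deadlines

The two results closest to ours are the following.

**Theorem 1** (Shperberg et al. 2019; 2021). *For S(AE)² with known deadlines, some optimal policy runs each process for one contiguous interval, in order of non-decreasing deadline. Such a policy can be computed in pseudo-polynomial time.*

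**Theorem 2** (Elboher et al. 2023). *For CoPE with known induced deadlines, some optimal policy is a fixed sequence of computations and actions. Once the executed prefix and the start times of its actions are fixed, choosing the computations is an S(AE)² problem with known "effective" deadlines.*

The DP behind Theorem 1 resembles that of Lawler and Moore (1969), in that it handles the processes in deadline order. The difficulty in CoPE is that this order depends on when the actions are executed.

### 2.2 Related Approximation Schemes

Gupta, Nagarajan, and Singla (2016) compared an adaptive probing policy with a random branch of its own decision tree. Bradac, Singla, and Zuzic (2019) used this idea to prove a tight factor of 2 for monotone submodular probing. Our comparison is in the same spirit. It applies to processes that can be interrupted and that lose value over time, and it bounds the logarithm of the failure probability.

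Faenza, Segev, and Zhang (2023) studied the sequencing of deterministic jobs whose profits decrease with completion time. They gave a polynomial-time $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. We borrow their idea of keeping only a few of the largest jobs in a DP state. Our problem also requires choosing the execution path, on which all profits depend. We further use profit rounding (Ibarra and Kim 1975) and shifting (Hochbaum and Maass 1985).

## 3 Concurrent Planning and Execution

We first recall the model. Process $j\in\{1,\dots,n\}$ has a plan prefix $H_j$, a possibly empty sequence of base-level actions with known positive integer durations. Its running time takes values in $\{1,2,\dots\}\cup\{\infty\}$, with CDF $M_j$ and PMF $m_j$. Its *induced deadline* $\mathcal D_j$ is an integer random variable, revealed when the process terminates. All running times and induced deadlines are mutually independent. Probabilities are rational, and the *horizon* $T\ge2$ is an upper bound on all induced deadlines.

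In each time step, at most one process computes. Concurrently, the agent may execute base-level actions, one at a time and without preemption. Process $j$ stays valid as long as the actions started so far form a prefix of $H_j$. A valid process is *timely* if both its computation and the execution of $H_j$ are complete by time $\mathcal D_j$.

**Definition 1.** The CoPE problem is to find a policy for computing and acting that maximizes the probability that some process is timely. We write $P^*$ for this maximum over all adaptive policies, and $F^*=1-P^*$.

Unless stated otherwise, actions have no individual deadlines, as in the analysis of Elboher et al. *Pseudo-polynomial* means polynomial in $T$ and the input length.

> **Example 1.** The courier has prefixes $H_1=[\text{walk}]$, $H_2=[\text{drive},\text{bridge}]$ and $H_3=[\text{drive},\text{tunnel}]$. Walking takes 3 minutes, driving 2, the bridge 2, and the tunnel 3. The induced deadlines are known to be 4, 7 and 11. With probability $1/2$ each, the processes terminate after 1, 4 and 6 minutes of computation, respectively. Otherwise they never terminate.

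### 3.1 Formulating CoPE as a Path Problem

Merge the prefixes into a tree by identifying common initial action sequences, and subdivide each action of duration $d$ into $d$ edges. We call the vertices *points*. Let $|u|$ be the depth of point $u$, and let $N(u)$ be the set of processes whose prefix passes through or ends at $u$.

A **position** is a pair $z=(u,w)$, where $w$ is the total time spent *waiting*, that is, with no action running. Its wall-clock time is $t(z)=|u|+w\le T$. The **execution graph** has an arc from $(u,w)$ to $(u',w)$ for each child $u'$ of $u$. It also has an arc to $(u,w+1)$, unless $u$ lies strictly inside an action. We keep the $O(nT^2)$ positions reachable from $z_0=(\text{root},0)$.

Suppose process $j\in N(u)$ terminates in a step that ends at $(u,w)$. Executing the rest of $H_j$ without pause finishes at time $dur(H_j)+w$. Hence a termination at $(u,w)$ yields success with probability

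$$q_j(u,w)=\mathbf 1[j\in N(u)]\cdot\Pr[\mathcal D_j\ge dur(H_j)+w].$$

Along a path, $N(u)$ can only shrink and $w$ can only grow, so

$$q_j(z')\le q_j(z)\quad\text{for every arc } z\to z'. \tag{1}$$

**Definition 2.** A *schedule*, or *linear policy*, $\sigma$ is a path from $z_0$ with each step labeled by a process or left blank. The agent follows it until it succeeds. Steps labeled by a process that has already terminated go unused. We write $P(\sigma)$ and $F(\sigma)$ for its success and failure probabilities.

The $k$th step labeled $j$ is the **unit** $(j,k)$. The **load** of a process is its number of units. A set of units is **closed** if it contains $(j,k-1)$ whenever it contains $(j,k)$ with $k>1$.

Our upper bounds on $P^*$ permit an idle processor. If idling is forbidden, an unused step of a schedule can go to any process that may still succeed. This delays no unit, so by (1) nothing is lost.

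**Variants.** Two variants also give a graph of $O(nT^2)$ positions satisfying (1).

- Actions may have individual deadlines or time windows. Delete the arcs that violate them, and set $q_j(z)=\Pr[\mathcal D_j\ge f_j(z)]$. Here $f_j(z)$ is the least time of a position at the end of $H_j$ that is reachable from $z$, or $\infty$ if there is none. It cannot decrease along an arc.
- The MDP in the appendix of Elboher et al. adds one unit to the finishing time when a process terminates during an action. To follow this convention, record in each position whether the last step was a wait. The finishing time is then determined by the total wait before that step, which cannot decrease along a path.

Theorems 7, 9 and 10 use only (1) and the size of the graph, so they cover both variants.

## 4 Known Induced Deadline CoPE

In KID-CoPE, each $\mathcal D_j$ is a known constant $d_j$. The *slack* of process $j$ is $s_j=d_j-dur(H_j)$. We discard processes with negative slack and assume that some process remains. Now $q_j(z)$ is 1 on the **live set**

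$$A(u,w)=\{j\in N(u): w\le s_j\}$$

and 0 elsewhere. The live set does not depend on how the position was reached, and it can only shrink along a path.

The *effective deadline* of $j$ on a path is the time of the last vertex at which $j$ is live. Giving $j$ a total of $x$ steps by that time contributes the utility $g_j(x)=-\ln(1-M_j(x))$. A schedule with total utility $U$ fails with probability $e^{-U}$.

Only a few positions need to be considered.

**Definition 3.** A *key point* is the root, a branching point, or the end of a prefix. A *key wait* is 0 or a slack. A *corner* is a position that consists of a key point and a key wait and has a non-empty live set. The *corner graph* has an arc between two corners if the second is obtained from the first either by descending to a next key point or by advancing to the next key wait.

There are at most $2n$ key points and $n+1$ key waits. The corner graph thus has $O(n^2)$ vertices and arcs, however long the prefixes are.

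**Lemma 3.** *In KID-CoPE, for every path from $z_0$ in the execution graph there is a path from $z_0$ in the corner graph on which no effective deadline is smaller, and vice versa.*

## 5 Pseudo-Polynomial Time Algorithms

We choose the allocation of a process at the moment it leaves the live set, and charge it to the time that has already passed. Add a sink $\bot$ with $A(\bot)=\emptyset$ and an arc to it from every vertex. Along a path $z_0,\dots,z_l,z_{l+1}=\bot$, the sets $S_i=A(z_i)\setminus A(z_{i+1})$ partition the processes. The members of $S_i$ have effective deadline $t(z_i)$. Allocations $x_j$ can be completed by their effective deadlines exactly when

$$\sum_{j\in S_0\cup\dots\cup S_i}x_j\le t(z_i)\qquad(0\le i\le l). \tag{2}$$

So the DP needs to remember only the current vertex $z$ and the total time $y$ given to processes that are no longer live. Let $G_S(x)$ be the greatest utility obtainable by dividing at most $x$ steps among the processes in $S$. Set $V(\bot,y)=0$ and, for $0\le y\le t(z)$,

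$$V(z,y)=\max_{z\to z'}\ \max_{0\le x\le t(z)-y}\Big(G_{A(z)\setminus A(z')}(x)+V(z',y+x)\Big). \tag{3}$$

**Theorem 4.** *For every KID-CoPE instance, with arbitrary prefixes and slacks, recurrence (3) on the corner graph gives $F^*=e^{-V(z_0,0)}$. After the prefixes are merged into a tree, an optimal policy can be computed in $O(n^2T^2)$ arithmetic operations on numbers of polynomial length.*

This is of the same order as $n$ runs of the $O(nT^2)$ DP of Theorem 1, which is what the earlier method spends on the equal slack case alone.

> **Example 2.** In Example 1 the slacks are 1, 3 and 6. An optimal policy waits one minute at the depot, drives, waits two minutes at the junction, takes the tunnel, and waits three more minutes. The effective deadlines are 1, 5 and 11, so the allocations 1, 4 and 6 satisfy (2), and $P^*=7/8$. The Max-LET scheme of Elboher et al. executes one prefix as late as its own deadline allows. For the three prefixes, this achieves at most $1/2$, $3/4$ and $3/4$.

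**Action time windows.** For the variants of Section 3.1 with known induced deadlines, let $A(z)=\{j:q_j(z)=1\}$ and evaluate (3) on the full execution graph. The correctness argument is unchanged. There are $O(nT^2)$ arcs, each costing $O(nT^2)$ operations, so these variants are also solved optimally in pseudo-polynomial time.

**Long horizons.** The dependence on $T$ can be removed at a small loss in quality.

**Theorem 5.** *Consider KID-CoPE without individual action deadlines, with times written in binary and each $M_j$ given by a list of its atoms. For $\varepsilon\in(0,1)$, a schedule with $F(\sigma)\le(F^*)^{1-\varepsilon}$ and $P(\sigma)\ge(1-\varepsilon)P^*$, described as a list of intervals, can be computed in time polynomial in the input length and $1/\varepsilon$.*

Here and below, the bound on success follows from the bound on failure through

$$1-F^{\theta}\ge\theta(1-F)\qquad(0\le F\le1,\ 0<\theta\le1). \tag{4}$$

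## 6 Algorithms for the General Case

When the induced deadlines are unknown, Theorem 4 has no exact counterpart unless P = NP. This follows from a direct reduction from weighted tardiness scheduling.

**Theorem 6.** *With unknown induced deadlines, computing $P^*$ is strongly NP-hard, even for empty prefixes and deterministic running times. Unless P = NP, it cannot be estimated within a factor $1\pm\varepsilon$ in time polynomial in $T$, $1/\varepsilon$ and the input length.*

We therefore seek an approximation, in two steps. We first bound what is lost by using a linear policy, and then show how to find a good one.

### 6.1 Linear Policies

A process may now terminate and fail, and an adaptive policy can react by changing both its computations and its actions. We limit the benefit of such reactions by means of an additive score.

If $M_j(k)q_j(z)=1$ for some $k\le t(z)$, then running $j$ along a path to $z$ succeeds with certainty. This is easy to detect, so we assume in Theorems 7 and 9 that it does not occur. For $1\le k\le t(z)$, define the **reward** of unit $(j,k)$ at $z$ as

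$$r_j(k,z)=\ln\frac{1-M_j(k-1)\,q_j(z)}{1-M_j(k)\,q_j(z)}=\ln\left(1+\frac{m_j(k)\,q_j(z)}{1-M_j(k)\,q_j(z)}\right). \tag{5}$$

Rewards are finite and non-negative, and by (1) they do not increase along a path. The **score** $R(\sigma)$ is the sum of the rewards of the units of $\sigma$, each taken at the position where its step ends. Let $R^*$ be the maximum score.

**Theorem 7.** *Every schedule satisfies $F(\sigma)\le e^{-R(\sigma)}$, and $F^*\ge e^{-2R^*}$. Hence a schedule of maximum score has $F(\sigma)\le\sqrt{F^*}$ and $P(\sigma)\ge P^*/2$.*

**Theorem 8.** *For every $\delta>0$ there is an instance, with empty prefixes, in which every linear policy has $P(\sigma)<(1/2+\delta)P^*$. By (4), the exponent $1/2$ in Theorem 7 is also best possible.*

### 6.2 Checkpoint DP

A direct DP for the score would record the load of every process. We record only a few loads, and keep one actual schedule for each record. Fix an integer $\kappa$.

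**Definition 4.** A *checkpoint* is a pair $(z,X)$, where $X$ is a closed set of at most $T$ units belonging to at most $\kappa$ processes. A schedule *meets* it if the schedule ends at $z$ and contains $X$.

**Definition 5.** A *simple extension* of a schedule appends one or more steps, divides them into at most $\kappa$ consecutive segments, and declares at most $\kappa$ processes *tracked*. Its *credit* is the sum of the rewards of the new units. A tracked unit is evaluated at its own position, and any other unit at the last position of its segment.

By monotonicity, an extension increases the score by at least its credit.

**Algorithm 1: Checkpoint-DP**

1. Store the empty schedule at $(z_0,\emptyset)$.
2. Visit the checkpoints in order of time. If the current one holds a schedule $\sigma$, then for each checkpoint with a later time:
   - find a simple extension of $\sigma$ of maximum credit that meets it, if there is one;
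   - store the extended schedule there, unless a schedule of at least the same score is already stored there.
3. Return the stored schedule of greatest score.

**Theorem 9.** *For $\varepsilon\in(0,1/2)$ and a suitable $\kappa=O(\varepsilon^{-4}\log(1/\varepsilon))$, Checkpoint-DP returns a schedule of score at least $(1-\varepsilon)R^*$, using $(nT)^{O(\kappa)}$ arithmetic operations on numbers of polynomial length.*

The obstacle in the proof is that a stored schedule may have taken a different path and already used units on which the optimum relies later. We rearrange the optimum so that small, valuable sets of units are run early. After that, the units that a checkpoint forgets are too few to cause much loss.

Theorems 7 and 9 give $F(\sigma)\le e^{-(1-\varepsilon)R^*}\le(F^*)^{(1-\varepsilon)/2}$. Together with (4) and the test for certain success, this proves the following.

**Theorem 10.** *Fix $\varepsilon\in(0,1/2)$. For every CoPE instance as in Section 3, with arbitrary prefixes and arbitrary independent distributions, a deterministic pseudo-polynomial time algorithm finds a linear policy with*

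$$F(\sigma)\le(F^*)^{1/2-\varepsilon}\qquad\text{and}\qquad P(\sigma)\ge(1/2-\varepsilon)P^*.$$

## 7 Conclusion

With known induced deadlines, acting during search does not take the metareasoning problem out of pseudo-polynomial time, whatever the prefixes and slacks. With unknown induced deadlines the problem is strongly NP-hard, but a linear policy achieves half of the optimal success probability, and this bound can be approached in pseudo-polynomial time.

Recurrence (3) is simple enough to be tried in a planner. Checkpoint-DP is not, because its exponent is very large. It remains open whether a fast algorithm has a similar guarantee, and whether an adaptive policy computable in pseudo-polynomial time can exceed $1/2$ on all CoPE instances.

## References

Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing. In *APPROX/RANDOM*. arXiv:1902.01461.

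Cashmore, M.; Coles, A.; Cserna, B.; Karpas, E.; Magazzeni, D.; and Ruml, W. 2018. Temporal Planning while the Clock Ticks. In *ICAPS*.

Coles, A.; Karpas, E.; Lavrinenko, A.; Ruml, W.; Shimony, S. E.; and Shperberg, S. 2024. Planning and Acting While the Clock Ticks. In *ICAPS*. arXiv:2403.14796.

Coles, A.; Karpas, E.; Shimony, E.; Shperberg, S.; and Ruml, W. 2025. Concurrent Planning and Execution Using Dispatch-Dependent Values. In *IJCAI*, 8483–8490.

Elboher, A.; Bensoussan, A.; Karpas, E.; Ruml, W.; Shperberg, S. S.; and Shimony, S. E. 2023. A Formal Metareasoning Model of Concurrent Planning and Execution. In *AAAI*. arXiv:2303.02664.

Faenza, Y.; Segev, D.; and Zhang, L. 2023. Approximation Algorithms for the Generalized Incremental Knapsack Problem. *Mathematical Programming* 198. arXiv:2009.07248.

Gupta, A.; Nagarajan, V.; and Singla, S. 2016. Algorithms and Adaptivity Gaps for Stochastic Probing. In *SODA*.

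Hochbaum, D. S.; and Maass, W. 1985. Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI. *Journal of the ACM* 32(1).

Ibarra, O. H.; and Kim, C. E. 1975. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *Journal of the ACM* 22(4).

Lawler, E. L.; and Moore, J. M. 1969. A Functional Equation and Its Application to Resource Allocation and Sequencing Problems. *Management Science* 16(1).

Lenstra, J. K.; Rinnooy Kan, A. H. G.; and Brucker, P. 1977. Complexity of Machine Scheduling Problems. *Annals of Discrete Mathematics* 1.

Russell, S.; and Wefald, E. 1991. Principles of Metareasoning. *Artificial Intelligence* 49.

Shperberg, S. S.; Coles, A.; Cserna, B.; Karpas, E.; Ruml, W.; and Shimony, S. E. 2019. Allocating Planning Effort When Actions Expire. In *AAAI*.

Shperberg, S. S.; Coles, A.; Karpas, E.; Ruml, W.; and Shimony, S. E. 2021. Situated Temporal Planning Using Deadline-aware Metareasoning. In *ICAPS*.

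## Appendix: Proofs

### Proof of Lemma 3

Cut the given path after its last position with a non-empty live set. Map each remaining position $(u,w)$ to $(\bar u,\bar w)$, where $\bar u$ is the first key point at or below $u$, and $\bar w$ is the least key wait that is at least $w$.

A point that is not key has exactly one child, and no prefix ends there. So $\bar u$ is unique and $N(\bar u)=N(u)$. The value $\bar w$ exists because some process is live. Every slack is a key wait, so $w\le s_j$ if and only if $\bar w\le s_j$. The map therefore preserves live sets and does not decrease times. For any live $j$ we have $|\bar u|+\bar w\le dur(H_j)+s_j\le T$, so the image is a corner.

Each step of the path either leaves the image unchanged or moves it along an arc of the corner graph. Removing repetitions gives the required path.

Conversely, key points never lie strictly inside an action, so waiting there is legal. Each corner path thus expands into a path of the execution graph through the same corners. ∎

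### Proof of Theorem 4

*Correctness.* A step given to a process that is not live cannot lead to success. By independence it reveals nothing about the other processes, so it may be left blank. A live process that terminates succeeds. An optimal policy can thus be taken to have a single unsuccessful trajectory, which means that it is linear, as in Theorem 2.

Fix a path. If process $j$ receives $x_j$ steps by its effective deadline, the failure probability is $\prod_j(1-M_j(x_j))$. Condition (2) is necessary, because all the steps it counts are among the first $t(z_i)$. It is sufficient, because we can run the processes contiguously in the order $S_0,S_1,\dots$.

By backward induction on (3), $V(z,y)$ is the maximum of $\sum_{j\in A(z)}g_j(x_j)$ over paths from $z$ to $\bot$ and allocations that satisfy (2) along that path with $y$ added to the left side. Lemma 3 now gives $F^*=e^{-V(z_0,0)}$. Tracing back the maximizing choices gives an optimal policy.

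*Running time.* The table for $S\cup\{j\}$ is obtained from the table for $S$ in $O(T^2)$ operations, by

$$G_{S\cup\{j\}}(x)=\max_{0\le a\le x}\big(G_S(x-a)+g_j(a)\big).$$

An arc leaving the corner $(u,w)$ needs one of three kinds of sets.

- An arc to a next key point $u'$ needs $\{j\in N(u)\setminus N(u'):s_j\ge w\}$. For fixed $u$ and $u'$ these sets are nested, so $n$ insertions build them all.
- An arc to the next key wait needs $\{j\in N(u):s_j=w\}$. For fixed $u$ these sets are disjoint, so $n$ insertions suffice.
- The arc to $\bot$ needs $\{j\in N(u):s_j\ge w\}$. For fixed $u$ these sets are again nested.

There are $O(n)$ key points and $O(n)$ pairs $(u,u')$, so all tables together cost $O(n^2T^2)$. Recurrence (3) costs $O(T^2)$ for each of the $O(n^2)$ arcs.

For exact arithmetic, minimize products of failure probabilities instead of maximizing sums of utilities. Each stored number is then a product of at most $n$ factors $1-M_j(x)$. This also covers infinite utilities. ∎

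### Proof of Theorem 5

It suffices to consider allocations $x_j$ that are 0 or an atom of $M_j$ not exceeding $d_j$. Let $U^*$ be the optimal utility and let $U_0=\max_jg_j(d_j)$. Executing $H_j$ immediately keeps $j$ live until time $d_j$, so $U_0\le U^*$. The cases $U_0=0$ and $U_0=\infty$ are trivial.

Choose a rational $\delta\in[\varepsilon U_0/(4n),\ \varepsilon U_0/(2n)]$. For each relevant $x$, choose a non-negative integer $\hat g_j(x)\in[g_j(x)/\delta-2,\ g_j(x)/\delta]$. Polynomially many bits of the logarithms suffice for this. Every total rounded utility is an integer no greater than $4n^2/\varepsilon$.

For each set $S$ used in (3), let $\tau_S(h)$ be the least total allocation to $S$ with rounded utility exactly $h$. It is computed by inserting one process at a time.

Let $Y(z,h)$ be the least total allocation to the processes outside $A(z)$ that has rounded utility $h$ and satisfies (2) on the arcs of some corner path from $z_0$ to $z$. Start with $Y(z_0,0)=0$ and all other entries infinite. Take the arcs $z\to z'$ in topological order. For all $h$ and $h'$, the number

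$$Y(z,h)+\tau_{A(z)\setminus A(z')}(h')$$

is a candidate for $Y(z',h+h')$ whenever it is at most $t(z)$. Keeping only the least candidate is correct, because (2) bounds the accumulated allocation only from above.

All tables have polynomial size. The largest $h$ with $Y(\bot,h)<\infty$ yields a schedule of utility at least $\delta h\ge U^*-2n\delta\ge(1-\varepsilon)U^*$. Hence $F(\sigma)\le(F^*)^{1-\varepsilon}$, and (4) completes the proof. ∎

### Proof of Theorem 6

In the total weighted tardiness problem, $n$ jobs have positive integer lengths $p_j$, non-negative integer weights $a_j$, and integer due dates $b_j$. We seek an order on one machine that minimizes $\sum_jc_j(C_j)$, where $C_j$ is the completion time and $c_j(t)=a_j\max(0,t-b_j)$. Computing the minimum $c^*$ is NP-hard even when all numbers are polynomially bounded (Lenstra, Rinnooy Kan, and Brucker 1977).

Put $T=\sum_jp_j$, $W=1+\max_jc_j(T)$ and $\eta=(nW)^{-2}$. Give process $j$ an empty prefix, running time $p_j$, and an induced deadline in $\{0,\dots,T\}$ with

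$$\Pr[\mathcal D_j\ge t]=\eta\,(W-c_j(t))\qquad(1\le t\le T).$$

By independence, the revealed deadline of a failed process is irrelevant to the future. Since the running times are deterministic, some optimal policy has a single unsuccessful trajectory. Run the processes consecutively in the order in which they terminate on that trajectory, with the unfinished ones last. This delays no termination, so some optimal policy is a permutation.

For a permutation, let $S=\eta\,(nW-\sum_jc_j(C_j))$ be the sum of the individual success probabilities. The overall success probability lies in $[S-S^2/2,\ S]$, and $S^2\le\eta$. Therefore

$$nW-c^*-\tfrac12\ \le\ P^*/\eta\ \le\ nW-c^*.$$

An estimate of $P^*$ with relative error $1/(5nW)$ gives $P^*/\eta$ to within $1/5$, which determines the integer $c^*$. ∎

### Proof of Theorem 7

*The bound for schedules.* Fix a process and drop its index. Let $q^{(k)}$ and $r^{(k)}$ be the value of $q$ and the reward at its $k$th unit. The probability that it succeeds within $k$ units is $a_k=\sum_{i\le k}m(i)q^{(i)}$. By (1), $a_{k-1}\ge M(k-1)q^{(k)}$. Hence

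$$1-a_k=1-a_{k-1}-m(k)q^{(k)}\le(1-a_{k-1})\left(1-\frac{m(k)q^{(k)}}{1-M(k-1)q^{(k)}}\right)=(1-a_{k-1})\,e^{-r^{(k)}}.$$

Under a fixed schedule the processes fail independently. Multiplying over all units gives $F(\sigma)\le e^{-R(\sigma)}$.

*The bound for adaptive policies.* Run any policy, treating steps given to terminated processes as blank. Maintain a number $\Phi$, initially 1, which blank steps leave unchanged. Suppose a step runs unit $(j,k)$ and ends at $z$. Write $q=q_j(z)$, $a=M_j(k-1)$ and $b=M_j(k)$. We have $a<1$, since the process has not terminated. By independence, the outcomes have the following probabilities given the history, and we multiply $\Phi$ by the factor shown.

| Outcome | Probability | Factor |
|---|---|---|
| no termination | $\frac{1-b}{1-a}$ | $\frac{1-aq}{1-bq}$ |
| termination and failure | $\frac{(b-a)(1-q)}{1-a}$ | $\frac1{1-bq}$ |
| success | $\frac{(b-a)q}{1-a}$ | $0$ |

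The identity

$$(1-b)(1-aq)+(b-a)(1-q)=(1-a)(1-bq)$$

shows that the expected factor is 1. There are at most $T$ steps, so the final value of $\Phi$ has expectation 1.

Consider an unsuccessful run. Its steps form a schedule $\sigma$, with $R(\sigma)\le R^*$. Each step without termination adds its own reward to $\ln\Phi$, so these steps add at most $R(\sigma)$ in total. If process $j$ terminates at unit $k$ and position $z$, that step adds

$$-\ln\big(1-M_j(k)q_j(z)\big)=\sum_{i=1}^kr_j(i,z),$$

by telescoping (5). Units $1,\dots,k$ of $j$ were run at or before $z$, so this sum is at most the contribution of $j$ to $R(\sigma)$. Each process terminates at most once, so the terminating steps also add at most $R(\sigma)$.

Thus $\Phi\le e^{2R^*}$ after failure, while $\Phi=0$ after success. It follows that $1=\mathbb E[\Phi]\le e^{2R^*}\Pr[\text{failure}]$. The remaining claims follow by combining the two bounds and applying (4). ∎

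### Proof of Theorem 8

For an integer $L\ge3$, let $T=L^2$, $n=T+1$ and $\eta=L^{-4}$. Each running time is uniform on $\{1,\dots,L\}$. Each induced deadline is $T$ with probability $\eta$, and 0 otherwise. A schedule with loads $x_j$ succeeds with probability at most $\sum_j\eta x_j/L\le\eta L$.

An adaptive policy can run the processes to termination one after another. Let $Z\le T$ be the largest number such that the first $Z$ running times sum to at most $T$. Then $Z+1$ is a stopping time, and the first $Z+1$ running times sum to more than $T$. Wald's identity gives $\mathbb E[Z+1]\cdot(L+1)/2>L^2$, so $\mathbb E[Z]\ge2L-3$. Therefore

$$P^*\ge\mathbb E\big[1-(1-\eta)^Z\big]\ge\eta\,\mathbb E[Z]-\eta^2T^2/2\ge\eta\,(2L-4).$$

The ratio $L/(2L-4)$ tends to $1/2$. ∎

### Proof of Theorem 9

**Running time.** There are $(nT)^{O(\kappa)}$ checkpoints. To find an extension of maximum credit, enumerate the tracked set, the last position of each segment, and the number of steps in each segment that are not given to tracked processes. We call these steps *reserved*. Containing the target set of units means satisfying a lower bound on each final load. The problem now splits into two independent parts.

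- The path and the tracked units are found by a DP whose state is the position, the tracked loads, and the number of reserved steps so far in the current segment.
- The credit of an untracked process depends only on its initial load and on how many steps it receives in each segment. These numbers are found by a DP over the untracked processes, whose state is the vector of reserved steps still available. Leftover steps are blank.

Both parts take $(nT)^{O(\kappa)}$ operations. Scores and credits are compared exactly as products of at most $T$ rational numbers $e^{r_j(k,z)}$, whose length is polynomial in $T$ and the input length.

**Setup for the guarantee.** Let

$$\eta=\varepsilon/3,\quad K=\lceil4/\eta^2\rceil,\quad\lambda=\lceil8/\eta\rceil,\quad c=\lceil\log_2(2\lambda+2)\rceil,\quad p=\lceil(c+1)/\eta\rceil,$$

and let $\kappa=p\lambda K+K+2\lambda$.

Assume $R^*>0$ and take a schedule of maximum score. We may assume that it has no blanks, since moving units earlier along the same path does not lower their rewards. Let its path be $z_0,\dots,z_L$ and its units be $e_1,\dots,e_L$. Call $t$ the *due time* of $e_t$, and let the *value* $v(e_t)$ be its reward at $z_t$. All other units have value 0, and $v$ extends additively to sets. A unit evaluated on this path no later than its due time earns at least its value.

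**Step 1: stages and rounds.** Let $\rho(t)$ be the minimum, over sets $J$ of at most $K$ processes, of the number of units among $e_1,\dots,e_t$ whose process is outside $J$. Let $J(t)$ attain this minimum. Then $\rho(0)=0$, and $\rho$ grows by 0 or 1 in each step.

*Stage 0* consists of the times $t\in[1,L]$ with $\rho(t)<2\lambda$. It involves at most $K+2\lambda$ processes. We treat it as one round and call all its units *major*.

For $i\ge1$, *stage $i$* consists of the times with $\lambda2^i\le\rho(t)<\lambda2^{i+1}$. Split it into at most $\lambda$ *rounds* according to the value of $\lfloor\rho(t)/2^i\rfloor$. In a round $[\alpha,\beta]$, the units of processes in $J(\beta)$ are *major* and the others are *minor*. At least $\rho(\alpha-1)$ units of processes outside $J(\beta)$ precede the round. So the number of minor units is at most

$$\rho(\beta)-\rho(\alpha-1)\le2^i.$$

Let $I$ be the last stage, and let $U_i$ be the set of units due in stage $i$.

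**Step 2: running valuable units early.** Put $C_0=U_0$. For $i=1,\dots,I$, choose $E_i\subseteq\{e_1,\dots,e_L\}\setminus C_{i-1}$ of maximum value, subject to $|E_i|\le2^i$ and $C_{i-1}\cup E_i$ being closed. Put

$$C_i=C_{i-1}\cup E_i\cup U_i,\qquad W_i=v(C_i\setminus C_{i-1}).$$

For $i>I$, put $C_i=C_I$ and $W_i=0$. Each $C_i$ is closed, and $\sum_{i\ge1}W_i\le R^*$. For every closed set $Y$ and every $i\ge1$,

$$|Y\setminus C_{i-1}|\le2^i\quad\Longrightarrow\quad v(Y\setminus C_{i-1})\le W_i. \tag{6}$$

For $i\le I$, this holds because the part of $Y\setminus C_{i-1}$ inside $\{e_1,\dots,e_L\}$ is a candidate for $E_i$. For $i>I$, the value in question is 0.

**Step 3: a rearranged list.** List the units round by round. Each round of a stage $i\ge1$ begins with a *batch*. The batch consists of $E_i$, if this is the first round of the stage, followed by the round's minor units that are not yet listed. The round's major units that are not yet listed come after the batch. Stage 0 has no batch. Each of these groups is ordered by due time. Stages $0,\dots,i$ then list exactly $C_i$, and the units of each process appear in increasing order.

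Now make two independent random choices, which are used only in the analysis.

First, delete each process from the list independently with probability $\eta$. The remaining units are *kept*.

Second, draw $a$ uniformly from $\{1,\dots,p\}$. The stages $a,a+p,a+2p,\dots$ that are at most $I$ are *boundaries*. Cutting the list just before each boundary stage divides it into *blocks* of at most $p$ stages.

For a boundary $b$, let $t_b$ be the last time of stage $b-1$. Split the kept units of $C_{b-1}$ into the set $X_b$ of those belonging to processes in $J(t_b)$, and the remainder $Q_b$. The set $X_b$ is closed and involves at most $K$ processes. Insert a second copy of $Q_b$, ordered by due time, at the front of the block that starts at $b$. We call these entries *repeats*. We have

$$|Q_b|\le\rho(t_b)+\sum_{1\le i<b}2^i\le(\lambda+1)2^b.$$

Summing over the boundaries up to $b$ gives

$$\sum_{b'\le b}|Q_{b'}|\le(2\lambda+2)2^b\le2^{b+c}. \tag{7}$$

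Hence the number $\ell_b$ of entries before the block that starts at $b$ satisfies

$$\ell_b=|X_b|+\sum_{b'\le b}|Q_{b'}|\le|X_b|+2^{b+c}. \tag{8}$$

For each boundary $b$, call $b,\dots,b+c-1$ *gap* stages. Call a round $[\alpha,\beta]$ of a stage $i\ge1$ *good* if at least $4\cdot2^i$ of the units $e_1,\dots,e_{\alpha-1}$ are deleted. The round of stage 0 is always good. A unit is *counted* if it is kept and its first entry lies in a good round of a stage that is not a gap.

**Step 4: counted units are on time.** No unit of stage 0 is delayed. Consider a good round $[\alpha,\beta]$ of a stage $i\ge1$ that is not a gap. Every entry up to the end of its batch is of one of four kinds:

- a kept unit due before $\alpha$, of which there are at most $\alpha-1-4\cdot2^i$;
- a unit of $E_1\cup\dots\cup E_i$, of which there are at most $2\cdot2^i$;
- a minor unit of this round, of which there are at most $2^i$;
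- a repeat, of which there are at most $2^i$ by (7), since every boundary $b\le i$ has $b+c\le i$.

So the batch ends at index at most $\alpha-1$, while all its units are due at $\alpha$ or later. A major unit $e_t$ listed after the batch has index at most $(\alpha-1)+(t-\alpha+1)=t$.

In particular, truncating the list after $L$ entries removes neither the first entry of a counted unit nor any part of a batch containing such an entry. We truncate it in this way and place entry $s$ on the step that ends at $z_s$.

**Step 5: the algorithm keeps up with the list.** We proceed block by block. We maintain a schedule $\sigma$ from the algorithm's final table that meets $(z_{\ell_b},X_b)$ when the block starting at $b$ is reached. For the first block, $\sigma$ is the empty schedule. Extensions strictly increase time, so a table entry is final when it is visited. The algorithm therefore does try the extensions of $\sigma$.

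Append the block to $\sigma$, replacing by a blank each unit that $\sigma$ already contains. Within the block, each process has consecutively numbered units, starting either at 1 or immediately after its last unit in $X_b$. The units of $\sigma$ form a closed set containing $X_b$. So the result is a valid schedule, in which every new unit has its listed number. Unless the block was truncated, this schedule contains all kept units listed so far, and thus meets the checkpoint of the next boundary. For a last or truncated block, use instead the checkpoint consisting of its final position and $\emptyset$, and stop there. If the block is empty, $\sigma$ itself serves.

This extension is simple. Track the processes that have major units in the rounds of the block, of which there are at most $p\lambda K+K+2\lambda=\kappa$. Use one segment for the repeats and two for each round, one for its batch and one for the rest. This makes at most $2p\lambda+1\le\kappa$ segments. By Step 4, each counted unit first listed in this block receives credit at least its value, unless $\sigma$ already contains it.

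It remains to bound the value of those exceptions. There are none in the first block. For the block starting at $b$, let $Y$ be the set of units of $\sigma$. We have $|Y|\le\ell_b$ and $X_b\subseteq Y\cap C_{b+c-1}$, so (8) gives

$$|Y\setminus C_{b+c-1}|\le2^{b+c}.$$

The counted units first listed in this block lie outside $C_{b+c-1}$, because its first $c$ stages are gaps. By (6), those that lie in $Y$ have total value at most $W_{b+c}$.

The algorithm finds an extension of $\sigma$ to the same checkpoint with at least as much credit. The schedule finally stored there thus has score at least $R(\sigma)$ plus this credit, and we take it as the next $\sigma$. By induction, for every outcome of the random choices, the returned score is at least

$$v(\text{counted units})-\sum_{b\text{ boundary}}W_{b+c}. \tag{9}$$

**Step 6: averaging.** Consider a round $[\alpha,\beta]$ of a stage $i\ge1$. Let $x_j$ be the load of process $j$ in $e_1,\dots,e_{\alpha-1}$, and let $y$ be the $K$th largest of these loads. Since $\rho(\alpha-1)\ge\lambda2^i-1>0$, more than $K$ loads are positive, and so $y\ge1$. Put

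$$Z=\sum_j\min(x_j,y)=Ky+\rho(\alpha-1)\ge\max(Ky,\ \lambda2^i).$$

The sum of $\min(x_j,y)$ over the deleted processes has mean $\eta Z$ and variance at most $\eta yZ\le\eta Z^2/K$. By Chebyshev's inequality, it falls below $\eta Z/2$ with probability at most $4/(\eta K)\le\eta$. Since $\eta Z/2\ge4\cdot2^i$, the round is good with probability at least $1-\eta$.

The round to which Step 3 first assigns a unit does not depend on the random choices, and neither do the numbers $W_i$. A given stage is a gap with probability at most $c/p$. Hence each unit is counted with probability at least $1-2\eta-c/p$. Each $W_i$ is subtracted in (9) with probability at most $1/p$. The expectation of (9) is therefore at least

$$\Big(1-2\eta-\frac{c+1}{p}\Big)R^*\ge(1-3\eta)R^*=(1-\varepsilon)R^*.$$

The algorithm is deterministic and its score is at least (9) for every outcome, so its score is at least this expectation. ∎
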